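# Trading examples for storage in instance-based prediction of real-valued attributes

Claude

*Autonomous unpublished manuscript*

A learner that sees $m$ examples but may save only $s$ can choose which ones to keep. This paper determines what that choice is worth when a numeric value is predicted from the nearest saved instance in Euclidean distance. The examples are noise-free and have a density bounded above and below on $[0,1]^n$, $n\ge2$. For every target with a Lipschitz gradient, and with a continuous definite Hessian on some open subset of the cube, the best attainable mean absolute error has order

$$(ms)^{-1/(2n)}+s^{-2/(n+1)}.$$

Until the second term dominates, doubling the number of examples is therefore worth as much, in order, as doubling the storage. A one-pass filter attains the bound. The converse rests on a geometric fact: with high probability, the Voronoi diagram of *every* $s$-subset of the sample has boundary area $O((ms)^{1/(2n)})$. We also show that saving all mispredicted instances gives no such reduction. Neither does any selection under Manhattan distance, if all partial derivatives of the target are nonzero at some point.

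*Key words:* instance-based prediction, storage reduction, incremental learning algorithms, Voronoi diagrams, learning theory.

## 1. Introduction

Instance-based prediction (IBP) estimates a numeric attribute from its values at similar saved instances. Kibler, Aha, and Albert (1989) showed that functions of bounded slope can be learned in this way. Their algorithm saves every example. They closed by suggesting that the storage-saving methods developed for classification (Hart 1968; Kurtzberg 1987) should also help with numeric prediction.

We ask a quantitative version of this question: how much does an example contribute if it is examined and then thrown away? For nearest neighbor prediction of smooth functions of $n$ attributes, under the assumptions of Sect. 2, the best $s$ out of $m$ examples yield an error of order

$$\gamma(m,s)=\max\{(ms)^{-1/(2n)},\ s^{-2/(n+1)}\}.\tag{1}$$

The first term is the larger when $s\le m\le s^{(3n-1)/(n+1)}$. Throughout this range, $s$ selected instances predict as well as $\sqrt{ms}$ unselected ones, and no better. The upper and lower bounds differ only by constant factors.

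Earlier work bears on the two ends of this range. Saving every example gives error of order $m^{-1/n}$ (see Kohler and Krzyżak 2013). At the other end, Davydov (2012) and Davydov, Kozynenko, and Skorokhodov (2020) studied piecewise constant approximation on $s$ freely chosen convex cells. They obtained the order $s^{-2/(n+1)}$, and this order is known to be optimal when the Hessian is definite somewhere. The second term of (1), and the idea of making cells thin along the gradient, come from that literature. Nivoliers and Lévy (2013) numerically optimized freely placed Voronoi sites for the same purpose. Our sites must be found in a random sample, and the first term of (1) is the price of that restriction.

Storage bounds based on nets and on general compression schemes are also known (Gottlieb *et al.* 2014; Hanneke *et al.* 2019), as are joint error and compression rates for classification (Kerem and Weiss 2022). We know of no earlier result giving either direction of the product law in (1) for $m$ much larger than $s$.

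In Sect. 2 we describe the selection algorithm and illustrate why the product $ms$ appears. Section 3 proves (1). Section 4 examines mistake-driven selection, arbitrary distributions, and the choice of similarity function. We discuss the scope of the results in Sect. 5.

## 2. Algorithms and illustrations

The instance space is $I=[0,1]^n$, with $n\ge2$. Examples are drawn independently from a distribution $\mu$ whose density lies between $1/\beta$ and $\beta$ on $I$. They are labeled without noise by a target $f$ from the class

$$\mathcal F=\{f:\mathbb R^n\to\mathbb R:\ |\nabla f|\le1,\ \ |\nabla f(x)-\nabla f(y)|\le|x-y|\}.$$

We call $f$ *curved* if, on some subcube of $I$, it is twice continuously differentiable with a positive or negative definite Hessian.

A *concept set* $T$ is a nonempty set of saved instances. Its prediction $f_T(x)$ is the value at the member of $T$ nearest to $x$, with ties broken by a fixed order. Distance is Euclidean except in Theorem 3. The *mean error* of $T$ is $\int|f-f_T|\,d\mu$.

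The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $n$, on $\beta$, and on the number $k$ of neighbors when several are used. In lower bounds they may also depend on $f$.

An informal example explains (1). Let $f(x)=x_n$ be the height of $x$, and suppose that we want error about $\gamma$. Arrange the saved instances in vertical columns, with spacing $\gamma$ within a column and spacing $w\gg\gamma$ between columns. Each instance then governs a thin horizontal plate, and $s\approx1/(\gamma w^{n-1})$.

Random examples do not form exact columns. Moving an instance sideways by $\rho$ tilts its plate by about $\rho/\gamma$, which moves the rim by about $w\rho/\gamma$. We can therefore tolerate $\rho\approx\gamma^2/w$. Each position in a column must be filled from a region of volume about $\gamma\rho^{n-1}=s\gamma^{2n}$. This succeeds when $ms\gamma^{2n}$ is at least of order one.

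For a general target the columns must follow the gradient, which we estimate from a pilot sample. Table 1 gives the algorithm. Its parameters are

$$\gamma=\gamma(m,s),\qquad w=(s\gamma)^{-1/(n-1)},\qquad \rho=\gamma^2/w.$$

For $s\le m$ we have $s^{-2/(n+1)}\le\gamma\le s^{-1/n}$. Hence

$$\rho\le\gamma\le w\le1,\qquad w^2\le\gamma,\qquad m\gamma\rho^{n-1}=ms\gamma^{2n}\ge1.\tag{2}$$

**TABLE 1.** The gradient filter for prediction from $k$ neighbors ($k\le s\le m$; all choices follow fixed measurable rules)

> 1. Read $s$ pilot examples and choose $g\in\mathcal F$ that agrees with them. Let $\phi_t$ be the flow of $\dot x=\nabla g(x)$.
> 2. While some $p\in I$ is farther than $w$ from all arcs drawn so far, draw the *arc* $\{\phi_t(p):|t|\le1\}$ with *seed* $p$. Let $\Gamma$ be the union of the arcs.
> 3. Cut each arc into the fewest equal pieces of length at most $\gamma$. The $\rho$-neighborhood of a piece is a *narrow slot*.
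> 4. Let $\kappa(x)=\min\{|\nabla g(x)|,\operatorname{dist}(x,\partial I)\}$. Divide $I$ into cubes of side $1/\lceil1/w\rceil$. A cube containing a point with $\kappa\le10w$ is a *wide slot*.
> 5. Read $m$ further examples. Save an example if it lies in a slot that contains fewer than $k$ saved instances.
> 6. Output the saved instances. If there are fewer than $k$, output $k$ pilot examples instead.

## 3. Theoretical justification

We first show that no selection from a random sample can produce very thin cells. Then we bound the total length of the arcs in Table 1. These two lemmas yield the lower and upper bounds in (1).

We use two standard facts about convex bodies in $\mathbb R^n$.

- A body contains an ellipsoid whose dilation by $n$ about its center contains the body. If the body is symmetric about the origin, the ellipsoid can be centered there (John 1948).
- If a body has a chord of length $L$, and its projection along that chord has $(n-1)$-dimensional area $A$, then its volume is at least $LA/n$. This follows by Steiner symmetrization.

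### 3.1. Boundary lemma

The *cell* of $y\in T$ is the convex body $V_y$ of points of $I$ having $y$ as a nearest member of $T$. Let $\Lambda_i(T)$ be the sum of the areas of the projections of the cells along axis $i$. This is the average number of cells met by a line through $I$ parallel to that axis.

The quantity $\Lambda(T)=\max_i\Lambda_i(T)$ is within a constant factor of the total boundary area of the cells. For $s$ freely placed points it can equal $s$.

**Lemma 1**

*Draw $m$ examples and let $1\le s\le m$. With probability at least $1-\exp(-(ms)^{1/(2n)})$, every concept set $T$ consisting of at most $s$ of them satisfies*

$$\Lambda(T)\le C(ms)^{1/(2n)}.$$

*Proof*

We show that a large boundary forces a long sequence of examples in which each member is unusually predictable from its predecessors. We then show that a random sample is unlikely to contain such a sequence.

Call axis $n$ vertical, with unit vector $e_n$. Fix an integer $M\ge2$, and suppose that $\Lambda_n(T)\ge2(2n)^{n-1}M$.

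*Finding a sequence.* For each cell choose a point $z_y$ and an origin-centered ellipsoid $E_y$ with

$$z_y+2E_y\subset V_y\subset z_y+2nE_y.$$

Call $z_y+E_y$ the *core* of the cell. Ignore the cells whose vertical projections have area less than $M/s$. They contribute less than $M$ to $\Lambda_n(T)$, so the projections of the remaining cores have total area at least $M$. Some vertical line therefore meets $M$ of these cores.

Choose one point of the line in each, and list the points as $x_1,\dots,x_M$ with heights $h_1<\dots<h_M$. Let $y_a$ and $E_a$ be the corresponding instances and ellipsoids. Then $x_a+E_a\subset V_{y_a}$, and the projection of $E_a$ has area at least $cM/s$.

Adding the two nearest neighbor inequalities gives

$$(y'-y)\cdot(x'-x)\ge0\qquad(x\in V_y,\ x'\in V_{y'}).\tag{3}$$

In particular, the heights $\ell_a$ of the $y_a$ are nondecreasing. The integers

$$j_a=a+\lfloor M(h_a+\ell_a)\rfloor$$

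are thus strictly increasing and lie in $[1,3M]$. For $a\ne b$ and $\Delta=|j_a-j_b|$, they satisfy

$$|h_a-h_b|+|\ell_a-\ell_b|\le\Delta/M.$$

Apply (3) to $x_a+z$ and $x_b$, where $z\in E_a$. We obtain

$$(y_b-y_a)\cdot z\le(\ell_b-\ell_a)(h_b-h_a)\le\Delta^2/M^2.$$

The final bound also holds for $z=\pm e_n/M$, and hence for every $z$ in

$$K_a=\operatorname{conv}(E_a\cup\{\pm e_n/M\}).$$

This symmetric body lies in the ball of radius $\sqrt n$. By the chord inequality its volume is at least $c/s$. By John's theorem it contains an ellipsoid $\{z:z^{\mathsf T}Q_az\le1\}$ with

$$\det Q_a\le Cs^2,\qquad Q_a\succeq \mathrm{Id}/n.$$

Maximizing over this ellipsoid yields

$$M^2\,|Q_a^{-1/2}(y_b-y_a)|\le(j_a-j_b)^2.\tag{4}$$

*Eliminating the cells.* The matrices $Q_a$ depend on all of $T$. We replace them by matrices that depend only on the sequence. Put $H_1=\mathrm{Id}$ and, for $a\ge2$,

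$$u_a=M^2(y_a-y_{a-1}),\qquad H_a=2^{-(j_a-j_{a-1})}\,(H_{a-1}+u_au_a^{\mathsf T}).$$

If $2\le b\le a$ and $r=j_a-j_{b-1}$, then (4) gives $|Q_a^{-1/2}u_b|\le2r^2$. Therefore $u_bu_b^{\mathsf T}\preceq4r^4Q_a$. Different $b$ give different $r$, so

$$H_a=2^{-(j_a-j_1)}\mathrm{Id}+\sum_{b=2}^a2^{-(j_a-j_{b-1})}u_bu_b^{\mathsf T}\preceq\Big(n+\sum_{r\ge1}4r^42^{-r}\Big)Q_a.$$

Consequently,

$$\det H_a\le C_1s^2\qquad(1\le a\le M).\tag{5}$$

*Counting sequences.* Fix $j_1,\dots,j_M$, and let $W\subset I^M$ be the set of all sequences $(y_1,\dots,y_M)$ satisfying (5). With $c_n$ the normalizing constant of the multivariate Cauchy density, define

$$q(u_2,\dots,u_M)=\prod_{a=2}^M\frac{c_n}{(\det H_{a-1})^{1/2}\,(1+u_a^{\mathsf T}H_{a-1}^{-1}u_a)^{(n+1)/2}}.$$

Since $H_{a-1}$ depends only on earlier increments, $q$ is a probability density. The following product telescopes, as in the analysis of online linear regression (Cesa-Bianchi and Lugosi 2006, Chap. 11):

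$$\prod_{a=2}^M(1+u_a^{\mathsf T}H_{a-1}^{-1}u_a)=\prod_{a=2}^M\frac{\det(H_{a-1}+u_au_a^{\mathsf T})}{\det H_{a-1}}=2^{n(j_M-j_1)}\det H_M.$$

Because $|u_a|^2\le nM^4$, the right side is at most $2^{3nM}(1+nM^4)^n\le C^M$. Thus $q\ge C^{-M}s^{-(M-1)}$ on $W$. Changing variables to $(y_1,u_2,\dots,u_M)$ gives

$$\operatorname{vol}W\le C^M(s/M^{2n})^{M-1}\le(C's/M^{2n})^M,$$

where the last step uses $M^{2n}\le C^M$.

There are at most $2^{3M}$ choices of the $j_a$. There are at most $m^M$ ordered choices of distinct examples, each with joint density at most $\beta^M$. Hence the probability that any such $T$ exists is at most $(C_2ms/M^{2n})^M$, for some $C_2\ge1$. Take $M=\lceil(neC_2ms)^{1/(2n)}\rceil$ and sum over the $n$ axes. The total probability is at most $e^{-M}$. ∎

### 3.2. Coverage lemma for gradient arcs

Here we show that the arcs cover the cube economically.

**Lemma 2**

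*Step 2 of Table 1 terminates, and its seeds satisfy*

$$\sum_p\big(w+|\nabla g(p)|\big)\le Cw^{1-n}.$$

*The total number of slots is at most $Cs$.*

*Proof*

The seeds are more than $w$ apart, so the step terminates. By Gronwall's inequality, $\phi_t$ is $e^{|t|}$-Lipschitz, and the speed along a trajectory changes by a factor of at most $e^{|t|}$ in time $t$. Let

$$U_p=\{\phi_t(z):|z-p|<w/4,\ |t|\le1/2\}.$$

If $U_p$ met $U_{p'}$ for a later seed $p'$, then $p'$ would be within $(1+e)w/4<w$ of the arc of $p$. These sets are therefore disjoint. They all lie within distance 1 of $I$.

The set $U_p$ contains the $(w/7)$-neighborhood of $\{\phi_t(p):|t|\le1/2\}$. This curve has diameter at least $|\nabla g(p)|/3$, since

$$|\phi_t(p)-p-t\nabla g(p)|\le(e^t-1-t)\,|\nabla g(p)|\qquad(t\ge0).$$

The $r$-neighborhood of a connected set of diameter $L$ has volume at least $cr^{n-1}(r+L)$. Hence $\operatorname{vol}U_p\ge cw^{n-1}(w+|\nabla g(p)|)$, and the first bound follows.

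The arc of $p$ has length at most $2e|\nabla g(p)|$. Since $\gamma\le w$, it has at most $C(w+|\nabla g(p)|)/\gamma$ pieces. There are thus at most $Cw^{1-n}/\gamma=Cs$ narrow slots. There are at most $(2/w)^n\le2^ns$ wide slots. ∎

### 3.3. Storage theorems

The first theorem applies to every selection method, including one that knows $f$ and inspects the entire sample.

**Theorem 1**

*Let $f\in\mathcal F$ be nonconstant on $I$. On the event of Lemma 1, every concept set $T$ of at most $s$ examples has the following properties.*

*(a) The error $|f-f_T|$ exceeds $c(ms)^{-1/(2n)}$ on a set of probability at least $c$.*

*(b) For fixed $k\le|T|$, the same holds for any prediction determined by the set of the $k$ nearest members of $T$, such as the mean of their values.*

*(c) If $f$ is curved, then $|f-f_T|$ exceeds $c\gamma(m,s)$ on a set of probability at least $c$.*

*Proof*

Choose a subcube $\Omega$, an axis $i$, and $\eta>0$ with $|\partial_if|\ge\eta$ on $\Omega$. Call a point of $\Omega$ *good* if its error is at most $\epsilon$. In each part it suffices to show that the good points fill at most half of $\Omega$.

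(a) On a line parallel to axis $i$, each cell contains good points of total length at most $2\epsilon/\eta$. Their volume is therefore at most

$$2\epsilon\Lambda(T)/\eta.\tag{6}$$

Apply Lemma 1 with $\epsilon=c(ms)^{-1/(2n)}$.

(b) We use the sampling argument of Clarkson and Shor (1989). On almost every line parallel to axis $i$, the set of $k$ nearest instances changes only where exactly two instances tie and exactly $k-1$ are nearer. Form $T'$ by retaining each member of $T$ independently with probability $1/2$. With probability $2^{-k-1}$ the tied pair is retained and the nearer instances are removed. The point is then a crossing between cells of $T'$.

Lemma 1 applies to every nonempty $T'$. The average number of changes per line is therefore at most $2^{k+1}C(ms)^{1/(2n)}$, and we conclude as in (a).

(c) It remains to treat $\epsilon=cs^{-2/(n+1)}$. This is the known obstruction for convex cells, and we prove the form that we need. Choose $\Omega$ and $\eta$ so that, in addition, all second derivatives of $f$ in unit directions have absolute value at least $\eta$. On any line in $\Omega$, the points where $f$ is within $\epsilon$ of a given number then have total length at most $C\sqrt\epsilon$.

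If $V_y\cap\Omega$ has diameter at least $L$, project along a diameter. The chord inequality shows that at most a fraction $C\sqrt\epsilon/L$ of it is good. If its diameter is less than $L$, projection along axis $i$ shows that its good volume is at most $C\epsilon L^{n-1}$. The total good volume is at most

$$C\sqrt\epsilon/L+Cs\epsilon L^{n-1}.$$

Take $L$ to be a large constant multiple of $\sqrt\epsilon$, and then take $c$ small. ∎

The next theorem bounds the error of each of the $k$ nearest instances. It therefore covers every weighted average of their values with nonnegative weights.

**Theorem 2**

*Let $f\in\mathcal F$ and $k\le s\le m$. The gradient filter reads at most $2m$ examples and outputs at most $Cs$ instances. If $N(x)$ denotes the $k$ output instances nearest to $x$, then*

$$\mathbb E\int\max_{y\in N(x)}|f(x)-f(y)|\,d\mu(x)\le C\gamma(m,s).$$

*Proof*

The storage bound follows from Lemma 2. Since the density is bounded, we may integrate the error with respect to volume.

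*The pilot.* Let $r$ be the greatest distance from a point of $I$ to the pilot sample. The function $u=f-g$ vanishes on that sample and has a 2-Lipschitz gradient. We claim that $|u|\le Cr^2$ on $I$. This is immediate if $r>1/8$.

Otherwise, every point of $I$ is within $4\sqrt n\,r$ of a point $z$ with $B(z,4r)\subset I$. Let $v$ be a unit vector along $\nabla u(z)$, and choose pilot examples $y_\pm$ within $r$ of $z\pm2rv$. Taylor's formula gives

$$0=u(y_+)-u(y_-)\ge2r|\nabla u(z)|-18r^2.$$

Thus $|\nabla u|\le Cr$ throughout $I$, which proves the claim.

A union bound over a grid, as in the coverage lemma of Kibler *et al.* (1989), gives $\Pr(r>t)\le Ct^{-n}e^{-cst^n}$. Hence

$$\mathbb E\sup_I|f-g|\le C\big(\ln(2s)/s\big)^{2/n}\le Cs^{-2/(n+1)}\le C\gamma.$$

We now condition on the pilot. It suffices to bound the expected integral of

$$\varepsilon(x)=\max_{y\in N(x)}|g(x)-g(y)|.$$

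*Filling the slots.* If $k$ examples fall in a union of slots, that union contains $k$ saved instances: either all of these examples are saved, or one of its slots is full. A binomial tail bound therefore gives the following.

$(*)$ A union of slots with volume at least $t/m$ inside $I$ contains $k$ saved instances, except with probability at most $Ce^{-ct}$.

For every $x\in I$, the ball $B(x,Cw)$ contains a slot that lies in $I$ and has volume at least $c/m$. If $\kappa(x)\le10w$, take the grid cube containing $x$ and use (2). Otherwise take a piece containing a nearest point of $\Gamma$. The speed at that point is at least $9w$, so its arc is longer than $\gamma$, and the piece has length at least $\gamma/2$. The curvature of an arc is at most $1/|\nabla g|$ almost everywhere, which is at most $1/(8w)$ on this piece. Its diameter is thus at least $\gamma/4$. Its slot lies in $B(x,3w)\subset I$ and has volume at least $c\gamma\rho^{n-1}\ge c/m$.

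Let $R$ be the distance from $x$ to its $k$th nearest output instance. For $C\le t\le\sqrt n/w$, the ball $B(x,tw)$ contains at least $ct$ disjoint slots of the kind just described. Also $R\le\sqrt n$. By $(*)$, $\Pr(R>tw)\le Ce^{-ct}$ for all $t\ge0$. Put $D=(11+\sqrt n)(w+R)$. Then

$$\mathbb ED^2\le Cw^2,\qquad \mathbb E\big[D\,\mathbf 1\{D\ge t\}\big]\le Cwe^{-ct/w}.\tag{7}$$

*Exceptional points.* We always have $\varepsilon(x)\le R$ and $\varepsilon(x)\le|\nabla g(x)|R+R^2/2$. Call $x$ *exceptional* in any of the following cases.

1. If $|\nabla g(x)|\le2D$, then $\varepsilon(x)\le CD^2$.
2. If $\operatorname{dist}(x,\partial I)\le D$, then $\varepsilon(x)\le D$.
3. If an endpoint $z$ of an arc is within $D$ of $x$, then $\varepsilon(x)\le|\nabla g(z)|D+CD^2$.

Integrating with (7), we find that exceptional points contribute at most

$$Cw^2+Cw^{n+1}\sum_z|\nabla g(z)|,$$

where the sum is over endpoints. By Lemma 2 and (2), this is at most $Cw^2\le C\gamma$.

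*The remaining points.* Since $D\ge11w$, we need only consider $x$ with $\kappa(x)>11w$ and no endpoint within $11w$. Fix such an $x$. Let $z$ be a nearest point of $\Gamma$, at distance $d\le w$. Parametrize its arc by length as $\xi(t)$, with $\xi(0)=z$.

Let $\alpha$ be the least $t\in[0,w]$ for which $k$ instances saved in step 5 lie within $\rho$ of $\xi([-t,t])$. Set $\alpha=w$ if there is no such $t$. For $2\gamma\le t<w$, the pieces contained in $\xi([-t,t])$ cover $\xi([-t/2,t/2])$, which has diameter at least $t/2$. The union of their slots lies in $I$ and has volume at least $ct\rho^{n-1}\ge ct/(\gamma m)$. By $(*)$,

$$\Pr(\alpha>t)\le Ce^{-ct/\gamma},\qquad\text{so}\qquad\mathbb E\alpha^2\le C\gamma^2.\tag{8}$$

If $\alpha=w$, then $\varepsilon(x)\le\alpha R/w$. By (7), (8), and the Cauchy–Schwarz inequality, this case contributes at most $C\gamma$.

Suppose finally that $\alpha<w$ and $x$ is not exceptional. Inside $B(x,D)$ no arc ends, and every arc has curvature at most $1/D$. Along any arc in this ball, the squared distance to $x$ therefore has second derivative at most 4 with respect to length. Its first derivative vanishes at $z$, so

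$$R\le\sqrt{d^2+2\alpha^2}+\rho.$$

Let $y\in N(x)$. If $y$ were in a wide slot, we would have $\kappa(x)\le R+(10+\sqrt n)w<D$, and $x$ would be exceptional. Hence $y$ is within $\rho$ of some $z_*\in\Gamma$. Using $w\rho=\gamma^2$, we see that $d_*=|x-z_*|$ satisfies

$$d_*^2\le\big(\sqrt{d^2+2\alpha^2}+2\rho\big)^2\le d^2+2\alpha^2+11\gamma^2\le16w^2.$$

Let $\tau$ be the component of $x-z_*$ in the direction of $\nabla g(z_*)$. Move from $z_*$ along its arc by the signed length $\tau/2$. We remain in $B(x,D)$, and we cannot come closer to $x$ than $d$. Therefore

$$d^2\le d_*^2-\tau^2+2(\tau/2)^2,$$

which gives $\tau^2\le4\alpha^2+22\gamma^2$. Taylor's formula at $z_*$ now yields

$$|g(x)-g(y)|\le|\tau|+d_*^2/2+\rho\le C(\alpha+\gamma).$$

By (8), this case also contributes at most $C\gamma$. ∎

**Corollary 1**

*For every curved $f\in\mathcal F$ and all $1\le s\le m$,*

$$c\gamma(m,s)\le\mathbb E\min_T\int|f-f_T|\,d\mu\le C\gamma(m,s),$$

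*where $T$ ranges over concept sets containing at most $s$ of the $m$ examples.*

*Proof*

The lower bound follows from Theorem 1(c), whose event has probability at least $1-1/e$. For the upper bound, run the filter with $k=1$ and parameters $\lfloor m/C_3\rfloor$ and $\lfloor s/C_3\rfloor$, for a large constant $C_3$. If $s<C_3$, any one example suffices. ∎

## 4. Limits of storage reduction

By Theorem 2, expected mean error $\epsilon$ can be reached with $O(\epsilon^{-(n+1)/2})$ saved instances, given on the order of $\epsilon^{-(3n-1)/2}$ examples. Saving without selection takes on the order of $\epsilon^{-n}$. This section gives three settings in which the reduction disappears.

The first is the direct numeric version of the classification methods. The *growth algorithm* saves the first example, and afterwards saves an example whenever the current prediction errs on it by more than $\epsilon$.

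**Corollary 2**

*Let $f\in\mathcal F$ be nonconstant on $I$, and let $\epsilon$ be sufficiently small. When run on at least $\epsilon^{-n}$ examples, the growth algorithm saves $\Theta(\epsilon^{-n})$ instances in expectation.*

*Proof*

Since $|\nabla f|\le1$, the saved instances are more than $\epsilon$ apart. This gives the upper bound.

For the lower bound, apply Theorem 1(a) with $m=s=\lfloor c\epsilon^{-n}\rfloor$. For each $i<m$, with probability at least $1-1/e$, every concept set formed from the first $i$ examples errs by more than $\epsilon$ on a set of probability at least $c'$. The next example is independent of these, so it is saved with probability at least $(1-1/e)c'$. Sum over $i$. ∎

The second setting is distribution-free learning, as in the definition of Kibler *et al.* (1989). Some assumption on the distribution is needed even for a linear target.

**Corollary 3**

*Let $f(x)=x_1$. For every sufficiently small $\epsilon$ there is a finitely supported distribution on $I$ with the following property. Any concept set in its support that has error at most $\epsilon$ on a set of probability at least $1/2$ contains at least $c\epsilon^{-n}$ instances.*

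*Proof*

Draw $m=\lfloor c\epsilon^{-n}\rfloor$ uniform points, with $c$ small. By Lemma 1 and (6), with probability tending to one, every subset predicts within $\epsilon$ on a volume of at most $1/8$.

Fix a set of indices. The other points are independent of the concept set it defines. By Hoeffding's inequality, the probability that this volume is at most $1/8$, while more than $m/4$ of the other points are predicted within $\epsilon$, is at most $e^{-m/32}$.

For a small constant $\theta\le1/8$, there are at most $e^{m/64}$ index sets of size at most $\theta m$. Hence there is a sample in which every such subset predicts at most $3m/8$ of the points within $\epsilon$. Use the uniform distribution on that sample. ∎

The third setting concerns similarity. Kibler *et al.* (1989) describe their similarity in terms of Euclidean distance, but the formula in their Table 2 is $\sum_i(1-|x_i-y_i|)$. That formula ranks neighbors by Manhattan distance. The distinction affects only constants in a coverage argument. For storage it changes the exponent.

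**Theorem 3**

*Suppose that all $n$ partial derivatives of $f\in\mathcal F$ are nonzero at some point of $I$. For any set of at most $s$ instances in $I$, prediction from the nearest instance in Manhattan distance errs by more than $cs^{-1/n}$ on a set of probability at least $c$.*

*Proof*

Choose a subcube $\Omega$ on which $|\partial_if|\ge\eta>0$ for all $i$. As before, call a point of $\Omega$ good if its error is at most $\epsilon$. Choose $r$ so that $s(2r)^n=\operatorname{vol}(\Omega)/4$. The points that differ from their nearest instance by less than $r$ in every coordinate have volume at most $\operatorname{vol}(\Omega)/4$.

Suppose instead that $x$ is assigned to $y$ and $|x_i-y_i|\ge r$. Move $x$ toward $y$ along axis $i$ by any $t\le r$. Its distance to $y$ falls by $t$, and no other distance falls by more. The point is therefore still assigned to $y$, even if there are ties.

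Thus $y$ owns a segment of length $r$, and at most $1/r$ instances can do so on one line parallel to axis $i$. Each accounts for good points of length at most $2\epsilon/\eta$ on that line. The total good volume is at most

$$\operatorname{vol}(\Omega)/4+2n\epsilon/(\eta r).$$

Take $\epsilon=\eta r\operatorname{vol}(\Omega)/(8n)$. ∎

The first $s$ examples already give expected mean error $O(s^{-1/n})$ in either distance. For these targets, selection under the Manhattan similarity can therefore improve only the constant.

## 5. Discussion

Storage reduction is possible for numeric prediction, and it has a definite price in examples. For curved targets and Euclidean nearest neighbor prediction, reducing storage by a factor $K$ at a fixed error requires on the order of $K$ times as many examples, until the limit for convex cells is reached. The useful instances are those that line up with one another along the gradient. The growth algorithm cannot exploit this, because it saves a constant fraction of the early examples, before such alignments are available.

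These results have limits. They assume noise-free values, and their constants depend on the number of attributes. We have not analyzed the running time of the filter, whose first two steps fit a smooth function and follow its flow. The lower bounds cover one neighbor and, for the product term, any rule determined by a fixed number of neighbors. They do not cover weights that vary with the query, or more general reconstructions. Indeed, the pilot function $g$ is asymptotically more accurate than the concept set it helps to select. Formula (1) measures what selection alone can achieve while the prediction rule is left unchanged.

---

CESA-BIANCHI, N., and LUGOSI, G. 2006. Prediction, learning, and games. Cambridge University Press.

CLARKSON, K.L., and SHOR, P.W. 1989. Applications of random sampling in computational geometry, II. Discrete & Computational Geometry, **4**: 387–421.

DAVYDOV, O. 2012. Approximation by piecewise constants on convex partitions. Journal of Approximation Theory, **164**: 346–352.

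DAVYDOV, O., KOZYNENKO, O., and SKOROKHODOV, D. 2020. Optimal approximation order of piecewise constants on convex partitions. Journal of Complexity, **58**. arXiv:1904.09005.

GOTTLIEB, L.-A., KONTOROVICH, A., and NISNEVITCH, P. 2014. Near-optimal sample compression for nearest neighbors. Advances in Neural Information Processing Systems. arXiv:1404.3368.

HANNEKE, S., KONTOROVICH, A., and SADIGURSCHI, M. 2019. Sample compression for real-valued learners. Algorithmic Learning Theory. arXiv:1805.08254.

HART, P.E. 1968. The condensed nearest neighbor rule. IEEE Transactions on Information Theory, **14**: 515–516.

JOHN, F. 1948. Extremum problems with inequalities as subsidiary conditions. *In* Studies and essays presented to R. Courant. Interscience, New York, pp. 187–204.

KEREM, O., and WEISS, R. 2022. On error and compression rates for prototype rules. arXiv:2206.08014.

KIBLER, D., AHA, D.W., and ALBERT, M.K. 1989. Instance-based prediction of real-valued attributes. Computational Intelligence, **5**: 51–57.

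KOHLER, M., and KRZYŻAK, A. 2013. Optimal global rates of convergence for interpolation problems with random design. Statistics & Probability Letters, **83**: 1871–1879.

KURTZBERG, J.M. 1987. Feature analysis for symbol recognition by elastic matching. IBM Journal of Research and Development, **31**: 91–95.

NIVOLIERS, V., and LÉVY, B. 2013. Approximating functions on a mesh with restricted Voronoï diagrams. Computer Graphics Forum, **32**(5): 83–92.
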